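# On minimax forecasting with long-memory errors and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecast of a time series with trend and long memory uses a long stretch of the past, and any observation in it may be an outlier. In this paper, the smallest possible increase of the mean squared forecast error is determined to first order. The errors are Gaussian with summable autoregressive coefficients. Outliers form a stationary ergodic process that is independent of the errors. For long series and a fraction $p\to0$ of outliers, the minimax increase is $(2\sigma^2\kappa+o(1))\,p\log(1/p)$. Here $\sigma^2$ is the innovation variance and $\kappa$ is an explicit constant, which has one value for scattered outliers and another if patches are allowed. A single forecast attains both values. It uses $p$, but if the coefficients have polynomially decaying tail sums, it needs neither the trend nor the spectral density. For known fractional ARIMA errors with $0<d<\frac12$ and a trend of smoothness $s\ge1$, the minimax increase for one-step forecasts from $n$ observations is of order $n^{-2s/(2s+1-2d)}+p\log(1/p)$.

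## 1 Introduction

### 1.1 The model

Suppose that $y_1,\dots,y_n$ are generated by

$$y_i=g(t_i)+X_i+I_i(W_i-\omega X_i),\tag{1}$$

where $t_i=i/n$ and $g$ is continuous on $[0,2]$. The variable $I_i\in\{0,1\}$ indicates an outlier. The constant $\omega$ is $0$ for additive outliers and $1$ for replacement outliers. All results hold for either value.

Write $(a*u)_i=\sum_{j\ge0}a_ju_{i-j}$. The error process is $X=\theta*Z$, where the $Z_i$ are iid $N(0,\sigma^2)$, $\theta_0=1$ and $\sum\theta_j^2<\infty$. Its autocovariances are denoted by $\gamma(k)$. It is assumed throughout that

$$\Big(\sum_{j\ge0}\theta_jz^j\Big)^{-1}=\sum_{j\ge0}\phi_jz^j,\qquad \sum_{j\ge0}|\phi_j|<\infty,\tag{2}$$

so that $Z=\phi*X$. This covers causal invertible ARMA models and fractional ARIMA (FARIMA) models with $0<d<\frac12$ (see Hosking 1981).

Let $\mathcal Q_\infty(p)$ be the class of all stationary ergodic processes $(I_i,W_i)$ that are independent of $X$ and satisfy $P(I_i=1)\le p$. No moments of $W_i$ are required, and outliers may come in patches of any form. Let $\mathcal Q_1(p)$ be the subclass of *scattered* outliers, for which the $I_i$ are iid. Models of this type go back to Martin and Yohai (1986).

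The quantity to be predicted is the uncontaminated value $g(t_{n+h})+X_{n+h}$, with $h\ge1$ fixed. If $g$ and the whole past of $X$ were known, the best forecast would be

$$y^\circ=g(t_{n+h})+(a*X)_n,\qquad a_j=\sum_{i=0}^j\theta_{h+i}\phi_{j-i}=-\sum_{i=0}^{h-1}\theta_i\phi_{j+h-i}.\tag{3}$$

The mean squared error of any forecast $\hat y$ exceeds that of $y^\circ$ by

$$R_n(\hat y)=E(\hat y-y^\circ)^2 .$$

This will be called the risk. Throughout, $L=\log(1/p)$.

### 1.2 Robust prediction

Beran, Feng, Ghosh and Sibbertsen (2002) study local polynomial $M$-estimation of $g$ under long memory. Their motivation is the forecasting method of Beran and Ocker (1999), which combines an extrapolated trend with a linear forecast of the errors. They show that, at the Gaussian model, robust trend estimation entails no asymptotic loss. This leaves open how well the series itself can be predicted, since outliers also enter the linear forecast.

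The effect of outliers on linear forecasts is described in Ledolter (1989). Robust recursive filters were proposed by Masreliez and Martin (1977), and Schick and Mitter (1994) give first order approximations of the conditional mean. Birmiwal and Shen (1993) and Ruckdeschel (2010) solve the minimax problem for a single correction step. Chen et al. (2022) bound the excess risk in known finite-dimensional state space models with corrupted observations. Minimax linear prediction under spectral uncertainty (see e.g. Kassam and Poor 1985) concerns a different kind of contamination. To the author's knowledge, the minimax risk over all forecasts has not been determined before to first order, even for general autoregressions.

The factor $2p\log(1/p)$ is familiar from the estimation of a normal mean that is usually zero (Bickel 1983, Donoho and Johnstone 1994). The lower bound below uses the idea of these papers. What is new in a time series is that evidence about an outlier arrives gradually, while forecasts are already being made, and that neighbouring outliers can conceal each other.

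### 1.3 An example

Let $X$ be a FARIMA$(0,0.3,0)$ process and $h=1$. An additive outlier of size $z$ shifts the successive innovations by $z,\,-0.3z,\,-0.105z,\dots$ and the successive forecasts by $0.3z,\,0.105z,\dots$ If $z$ is huge, the outlier is recognized at once. If $z$ is small, it does little harm. In between, it distorts the forecasts until the shifted innovations have become implausible. A patch that rises slowly looks like a natural excursion of a long-memory process, and can reach a greater height before it is noticed. Two questions are therefore considered:

1. What is the unavoidable cost of outliers, and which forecast attains it?
2. How does this cost compare with the cost of not knowing the trend?

## 2 Definition of the forecast

Let $[x]_M=\max\{-M,\min(x,M)\}$, $m=\lceil L^{1/4}\rceil$ and $\lambda=p\sqrt L$. Let $b$ be a bandwidth with $b\to0$ and $nb\to\infty$. Choose an integer $q=q(p)\ge m$ such that

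$$\sum_{j\ge q}|\phi_j|=O(p).\tag{4}$$

If $\sum_{j\ge k}|\phi_j|=O(k^{-\alpha})$ for some $\alpha>0$, then $q=\lceil\exp(L^2)\rceil$ will do, without knowledge of $\alpha$. This is the case for the ARMA and FARIMA models above. The forecast $\hat y_p$ is computed in four steps.

1. *Trend.* Let $\hat g$ be the median of the last $\lceil nb\rceil$ observations, and put $x_i=y_i-\hat g$.

2. *Autocovariances.* Let $S(\cdot)$ be the median absolute value over the same indices $i$, divided by $\Phi^{-1}(3/4)$. Put $\hat\gamma(0)=S^2(x_i)$ and $\hat\gamma(\pm k)=\frac14\{S^2(x_i+x_{i-k})-S^2(x_i-x_{i-k})\}$ for $1\le k<q+h$.

3. *Weights.* Let $\hat a\in\mathbb R^q$ minimize the strictly convex function
$$\|v\|_1+\lambda\|v\|_2^2+\lambda^{-1}\max_{0\le k<q}\Big|\hat\gamma(h+k)-\sum_{j=0}^{q-1}v_j\hat\gamma(k-j)\Big|.$$

4. *Alarm.* Let $x=(x_{n-m+1},\dots,x_n)'$ and $\hat\Gamma=(\hat\gamma(i-j))_{i,j=1,\dots,m}$. Put
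$$\chi=\min\{1,(2L+\sqrt L+1-x'\hat\Gamma^{-1}x)_+\}$$
if $\hat\Gamma$ is positive definite, and $\chi=0$ otherwise.

With $M=2\{\hat\gamma(0)L\}^{1/2}$, define

$$\hat y_p=\Big[\hat g+\chi\sum_{j=0}^{q-1}\hat a_j[x_{n-j}]_M\Big]_L .\tag{5}$$

Thus a linear forecast is used while the recent observations are jointly plausible, and the trend alone is used otherwise. No attempt is made to identify individual outliers.

The separate steps are not new. Step 1 is a local constant $L_1$ fit. Step 2 follows Gnanadesikan and Kettenring (1972) (also see Ma and Genton 2000, Lévy-Leduc et al. 2011). Step 3 is a variant of the Dantzig selector (Candès and Tao 2007). Chi-square alarms are standard in fault detection (Mehra and Peschon 1971).

## 3 Asymptotic mean squared error

For a finitely supported sequence $u$, let $\nu(u)$ be the number of its nonzero entries, and define

$$D_T(u)=\sum_{i\le T}(\phi*u)_i^2,\qquad F_T(u)=\sum_{i\le T}(a*u)_i^2 .$$

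Here $D_T$ measures the evidence for the outliers $u$ that is available at time $T$. The quantity $F_T$ measures the damage that they have done to the linear forecasts up to that time.

### 3.1 Outliers of a given shape

Let $U=(U_0,\dots,U_{\ell-1})$ be a random vector, extended by zeros, with $\bar\nu=E\nu(U)>0$. At each time, independently and with probability $p/\bar\nu$, start an independent copy of $\sigma\sqrt{2L}\,U$. Set $I_i=1$ if some copy has a nonzero entry at time $i$. Let $W_i$ be the sum of these entries plus $\omega\xi_i$, where the $\xi_i$ are iid $N(0,1)$ and independent of everything else.

This outlier process is denoted by $Q_U$. It belongs to $\mathcal Q_\infty(p)$, and to $\mathcal Q_1(p)$ if $\ell=1$. Put

$$c(U)=\frac1{\bar\nu}\,E\sum_{k\ge0}(a*U)_k^2\,1\{D_k(U)<1\}.$$

**Theorem 1** *Assume (2), let the outlier process be $Q_U$, and let $p\to0$.*

*a) Uniformly in $n$ and over all forecasts, including those that know $g$, $\gamma$ and $Q_U$,*
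$$R_n(\hat y)\ge\{2\sigma^2c(U)-o(1)\}\,p\log(1/p).$$

*b) If (4) holds and $P\{D_k(U)=1\}=0$ for all $k$, then*
$$\limsup_{n\to\infty}R_n(\hat y_p)\le\{2\sigma^2c(U)+o(1)\}\,p\log(1/p).$$

Hence, to first order, $\hat y_p$ is as good as the Bayes forecast that knows the shape and distribution of the outliers.

### 3.2 Minimax risk

Define

$$\kappa_1=\sup_{T\ge0}\frac{a_0^2+\dots+a_T^2}{\phi_0^2+\dots+\phi_T^2},\qquad \kappa_\infty=\sup_{u,T}\frac{F_T(u)}{\nu(u)D_T(u)},\tag{6}$$

where the second supremum is over all pairs with $D_T(u)>0$. Restricting it to $\nu(u)=1$ gives $\kappa_1$. Lemma 1 in the appendix shows that $\kappa_\infty<\infty$.

**Theorem 2** *Assume (2), let $r\in\{1,\infty\}$, and let $p\to0$.*

*a) There are outlier processes in $\mathcal Q_r(p)$ under which, uniformly in $n$ and over all forecasts,*
$$R_n(\hat y)\ge\{2\sigma^2\kappa_r-o(1)\}\,p\log(1/p).$$

*b) If (4) holds, then*
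$$\sup_{\mathcal Q_r(p)}\ \limsup_{n\to\infty}R_n(\hat y_p)\le\{2\sigma^2\kappa_r+o(1)\}\,p\log(1/p).$$

The forecast in part b) is the same for both classes and for both values of $\omega$. The lower bound allows $g$ and $\gamma$ to be known. Estimating them from contaminated data therefore costs nothing to first order. The least favourable outliers are of moderate size, of the order $\sqrt{\log(1/p)}$.

### 3.3 Finite series and optimal bandwidth

In Theorems 1 and 2, the upper bounds are for $n\to\infty$ with $p$ fixed. To compare the two sources of error, suppose that for some $0<d<\frac12$ and $c_\phi>0$,

$$\phi_j\sim-c_\phi j^{-1-d},\qquad\sum_{j\ge0}\phi_j=0,\qquad\gamma(k)=O(k^{2d-1}).\tag{7}$$

This holds for FARIMA models. For $s\ge1$, let $\mathcal G$ be the set of functions on $[0,2]$ with $|g|\le C_0$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

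**Theorem 3** *Assume (2) and (7), and let $h=1$ and $r\in\{1,\infty\}$. There are $n_0$ and $p_0>0$ such that, uniformly in $n\ge n_0$ and $0<p\le p_0$,*

$$\inf_{\hat y}\ \sup_{g\in\mathcal G}\ \sup_{\mathcal Q_r(p)}R_n(\hat y)\asymp n^{-2s/(2s+1-2d)}+p\log(1/p).\tag{8}$$

*Here the forecasts may depend on $\gamma$, $s$, $C_0$ and $p$.*

The rate is attained by clipping the data and applying local polynomial extrapolation to the filtered series $\phi*y$. The bandwidth is of order $n^{(2d-1)/(2s+1-2d)}$, whatever the value of $p$.

This bandwidth has the same order as the optimal one for estimating $g$, but the errors are different. The optimal mean squared error of a trend estimate is of the larger order $n^{-2s(1-2d)/(2s+1-2d)}$ (Hall and Hart 1990, Feng and Beran 2013). In a forecast, most of this error cancels against the error in the predicted residual. Outliers therefore dominate the risk at sample sizes where the trend is still poorly known.

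## 4 Effect of memory and forecast horizon

For $h=1$ one has $a_j=-\phi_{j+1}$, so that

$$\kappa_1=\sup_{T\ge0}\frac{\phi_1^2+\dots+\phi_{T+1}^2}{1+\phi_1^2+\dots+\phi_T^2}.$$

An outlier that just passes a test on arrival, and is never examined again, would give the constant $\sum_{j\ge1}\phi_j^2$. This is strictly larger than $\kappa_1$ whenever at least two of $\phi_1,\phi_2,\dots$ are nonzero. The gain comes from using later observations to judge earlier ones.

**Proposition 1** *Let $X$ be a FARIMA$(0,d,0)$ process with $0<d<\frac12$. For $h=1$,*

$$\kappa_1=\max\Big\{d^2,\ 1-\frac{\Gamma^2(1+d)}{\Gamma(1+2d)}\Big\}.$$

*As $h\to\infty$,*

$$\kappa_1\sim\frac{d\tan(\pi d)\,\Gamma^2(1+d)}{\pi\,\Gamma(1+2d)}\,h^{-1},\qquad\kappa_\infty\asymp h^{2d-1}.$$

In the example of section 1.3, $\kappa_1\approx0.099$. The predictable part of the variance is $\sigma^2\sum_{j\ge h}\theta_j^2\asymp h^{2d-1}$. Letting $p\to0$ first, this leads to the following conclusions:

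1. Scattered outliers destroy a share of the predictable variance that is of order $h^{-2d}\,p\log(1/p)$. Protection against them becomes cheap at long horizons. This is a counterpart of the equivalence of $M$-estimators in Beran et al. (2002).
2. Patches destroy a share of order $p\log(1/p)$ at every horizon, whichever forecast is used. The worst order is reached by patches that are about as long as the horizon.

## 5 Final remarks

Apart from step 3, the proofs of Theorems 1 and 2 use only that $a$ is summable. With known weights in place of $\hat a$, and $\sum_{j\ge q}|a_j|=O(p)$, they apply to any target $g(1)+(a*X)_n$. Steady state Kalman filtering from scalar observations is an example.

The results have limits. They describe the leading term as $p\to0$, and the remainder is not claimed to be small at contamination levels met in practice. Antipersistent errors do not satisfy (2) and are not covered. The exact constants need outliers that are independent of $X$. Without independence, the upper bound for $R_n$ in Theorem 3 remains valid, but the exact constant is an open problem.

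## 6 Appendix

Constants $C$ and $c$ may depend on the law of $X$, on $h$ and on $U$, and in the proof of Theorem 3 on $s$ and $C_0$. Write $\langle v,u\rangle=\sum v_iu_i$, and let $\|\cdot\|$ be the norm in $L^2(P)$.

By (2), the spectral density of $X$ is bounded away from zero. Hence so are the eigenvalues of all covariance matrices of $X$. Moreover $\gamma(k)\to0$, so that $X$ is mixing. The eigenvalues of the covariance matrix of any $\nu$ of the $X_i$ are bounded by its absolute row sums, and thus by

$$\rho(\nu)=\gamma(0)+2\sum_{k=1}^\nu\sup_{l\ge k}|\gamma(l)|=o(\nu).$$

Let $\Gamma_m=(\gamma(i-j))_{i,j=1,\dots,m}$. For a sequence $u$, let $|u|_{m,T}^2$ be the quadratic form of $\Gamma_m^{-1}$ at $(u_{T-m+1},\dots,u_T)$. Equivalently,

$$|u|_{m,T}=\sup\{\langle v,u\rangle/\|\langle v,X\rangle\|:\ v\ne0\text{ is supported in }(T-m,T]\}.\tag{9}$$

**Lemma 1** *If $u$ is finitely supported, then $|u|^2_{m,T}$ increases to $D_T(u)/\sigma^2$ as $m\to\infty$. Moreover,*
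$$\sum_{i\le T}u_i^2\le\rho(\nu(u))D_T(u)/\sigma^2.$$

**Proof:** Let $v$ be finitely supported in $(-\infty,T]$, and put $w_i=\sum_{j\ge i}v_j\theta_{j-i}$. Then $\langle v,u\rangle=\sum_{i\le T}w_i(\phi*u)_i$ and $\|\langle v,X\rangle\|^2=\sigma^2\sum w_i^2$. Hence
$$\langle v,u\rangle^2\le\|\langle v,X\rangle\|^2D_T(u)/\sigma^2.$$
Equality holds for the summable sequence

$$v^\circ_j=\sum_{i=j}^T\phi_{i-j}(\phi*u)_i\quad(j\le T),\tag{10}$$

since $\langle v^\circ,u\rangle=D_T(u)$ and $\langle v^\circ,X\rangle=\sum_{i\le T}(\phi*u)_iZ_i$. Truncating $v^\circ$ gives the first claim. Taking $v_i=u_i1\{i\le T\}$ gives the second. ∎

As $F_T(u)\le\|a\|_1^2\sum_{i\le T}u_i^2$, it follows that $\kappa_\infty$ and $c(U)$ are finite.

**Proof of Theorem 1a):** Consider any sequence of sample sizes, trends and forecasts as $p\to0$. It may be assumed that $R_n=O(pL)$. Put $z=\sigma\sqrt{2L}$ and fix $T$.

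Let $\mathcal E$ be the event that no copy of $zU$ starts in $(n-T-\ell,n]$. For $0\le k\le T$, let $\mathcal E_k$ be the event that exactly one does, and that it starts at $n-k$. These events are disjoint, $P(\mathcal E)\to1$ and $P(\mathcal E_k)\sim p/\bar\nu$. The outliers $O$ from earlier copies end before time $n-T$ and are independent of these events.

Let $H(x,O)$ be the forecast obtained if the Gaussian path is $x$ and only the outliers $O$ are present. Put

$$\Delta(x,O)=H(x,O)-g(t_{n+h})-(a*x)_n .$$

On $\mathcal E$ the forecast error is $\Delta(X,O)$. Hence

$$P\{|\Delta(X,O)|>1\}=O(pL).\tag{11}$$

Now condition on $\mathcal E_k$ and on $U=u$, where $D_k(u)<1$. Let $w$ be the sequence $zu$, shifted to start at $n-k$. Let $\tilde X$ be equal to $X$, except that $\tilde X_i=(1-\omega)X_i+\omega\xi_i$ on the support of $w$. The forecast is $H(\tilde X+w,O)$, so that

$$\hat y-y^\circ=\Delta(\tilde X+w,O)+z(a*u)_k+O_P(1).\tag{12}$$

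Consider all paths up to time $n$. Given the other coordinates, any finitely many coordinates of $X$ have a nondegenerate normal law. So $\tilde X$ has a density with respect to $X$, and this density does not depend on $p$. The log-likelihood ratio of $X+w$ with respect to $X$ is

$$\sigma^{-2}\sum_{i\le n}\Big\{(\phi*w)_i(\phi*x)_i-\tfrac12(\phi*w)_i^2\Big\}.$$

At $x=\tilde X+w$ this equals $LD_k(u)+O_P(\sqrt L)$. Therefore, for some $\delta>0$, the likelihood ratio of $\tilde X+w$ with respect to $X$, evaluated at $\tilde X+w$, is at most $p^{-1+\delta}$ with probability tending to one. By (11),

$$P\{|\Delta(\tilde X+w,O)|>1\}\le o(1)+p^{-1+\delta}O(pL)\to0.$$

Thus (12) shows that $(\hat y-y^\circ)/z\to(a*u)_k$ in probability. By Fatou's lemma,

$$\liminf\frac{R_n}{pz^2}\ge\frac1{\bar\nu}\sum_{k=0}^TE[(a*U)_k^2;\,D_k(U)<1].$$

Let $T\to\infty$. ∎

**Proof of Theorem 2a):** Choose $u$ and $T$ that nearly attain $\kappa_r$, with $\nu(u)=1$ if $r=1$. Shift $u$ to start at zero, and rescale it so that $D_T(u)=1-\delta$. Since $D_k$ increases with $k$,
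$$c(u)\ge F_T(u)/\nu(u)=(1-\delta)F_T(u)/\{\nu(u)D_T(u)\}.$$
Apply Theorem 1a) with $U=u$. Then let $\delta$ and the error in attaining $\kappa_r$ tend to zero sufficiently slowly. ∎

The next lemma removes the estimated quantities and the Gaussian process from the upper bounds.

**Lemma 2** *Assume (2) and (4). There is $\eta=\eta(p)\to0$ such that, uniformly over $\mathcal Q_\infty(p)$,*

$$\limsup_{n\to\infty}R_n(\hat y_p)\le E[(a*e)_0^2;\mathcal A]+o(pL),\qquad\mathcal A=\{|IW|_{m,0}^2\le2L(1+\eta)\}.$$

*Here $e_i=[I_iW_i]_{\tilde M}$, with a constant satisfying $3\gamma(0)L\le\tilde M^2\le5\gamma(0)L$. On $\mathcal A$, $e_i=I_iW_i$ for $-m<i\le0$.*

**Proof:** *Limits of the estimates.* Fix a small $p$ and put $\epsilon_i=X_i+I_i(W_i-\omega X_i)$. This process is ergodic, because $X$ is mixing and independent of the ergodic process $(I,W)$.

The laws of $\epsilon_i$ and of $\epsilon_i\pm\epsilon_{i-k}$ $(k\ge1)$ have a component with everywhere positive density. So all population medians involved in steps 1 and 2 are unique. By the ergodic theorem and the continuity of $g$,
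$$\hat g\to g(1)+\mu,\qquad \hat\gamma(k)\to\tilde\gamma(k)$$
in probability, for constants $\mu$ and $\tilde\gamma(k)$. The laws above are within total variation distance $2p$ of centred normal laws with variance at most $4\gamma(0)$. Hence

$$|\mu|+\max_k|\tilde\gamma(k)-\gamma(k)|\le Cp.\tag{13}$$

The minimizer in step 3 is continuous in $\hat\gamma$, so $\hat a$ tends to a constant vector $\tilde a$, which is extended by zeros. Also $M\to\tilde M=2\{\tilde\gamma(0)L\}^{1/2}$.

The weights (3) satisfy $\gamma(h+k)=\sum_ja_j\gamma(k-j)$ for $k\ge0$, and $\sum_{j\ge q}|a_j|=O(p)$. By (13), the limiting objective function at $(a_0,\dots,a_{q-1})$ is at most $\|a\|_1+O(\lambda)+O(p/\lambda)$. It follows that

$$\|\tilde a\|_1\le\|a\|_1+o(1),\qquad\max_{0\le k<q}\Big|\sum_{j<q}(\tilde a_j-a_j)\gamma(k-j)\Big|=O(\lambda).$$

Multiplying the $k$th sum by $\tilde a_k-a_k$ and adding over $k$ gives the first statement in

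$$\|((\tilde a-a)*X)_0\|^2=O(p\sqrt L),\qquad\|\tilde a-a\|_1\to0.\tag{14}$$

As the spectral density is bounded below, the first statement implies $\tilde a_j\to a_j$ for every $j$. Together with the bound on $\|\tilde a\|_1$, this gives the second.

By (13), the limit $\tilde\Gamma$ of $\hat\Gamma$ is positive definite, and the quadratic forms of $\tilde\Gamma^{-1}$ and $\Gamma_m^{-1}$ agree up to a factor $1+O(mp)$. So (5) is bounded, and continuous in the data and the estimates near their limits. Hence $R_n$ converges to the risk of the forecast with these limits inserted.

The outer truncation in (5) adds at most $\|(|g(1)+(a*X)_0|-L)_+\|=o(p)$ to the root of the risk. With the forecast origin moved to $0$, it remains to bound the norm of

$$V=\mu+\chi\,(\tilde a*\bar x)_0-(a*X)_0,\qquad\bar x_i=[\epsilon_i-\mu]_{\tilde M}.$$

*Negligible terms.* Write $\bar x=X+e+\zeta$. If $I_i=1$, then $|\zeta_i|\le2|X_i|+|\mu|$. If $I_i=0$, then $|\zeta_i|\le|\mu|+(|X_i|-\tilde M)_+$. Independence of $I$ and $X$ gives $\|\zeta_i\|^2=O(p)$. Also $\|e_i\|^2=O(pL)$. By (13) and (14),

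$$\|V-\chi(a*e)_0+(1-\chi)(a*X)_0\|^2=o(pL).\tag{15}$$

The window $(-m,0]$ contains an outlier with probability at most $mp$, independently of $X$. If it contains none, then $\chi<1$ implies $|X|^2_{m,0}>2L+\sqrt L-1$. The variable $|X|^2_{m,0}$ has a chi-square distribution with $m$ degrees of freedom. It therefore exceeds $y>m$ with probability at most $(y/m)^{m/2}e^{(m-y)/2}$. For the present $y$ and small $p$, this is at most $p\exp(-\sqrt L/3)$.

For a standard normal $Y$ and an event of probability $\beta$, the expectation of $Y^2$ over that event is at most $C\beta\{1+\log(1/\beta)\}$. Consequently

$$\|(1-\chi)(a*X)_0\|^2=O(mp)+o(p)=o(pL).\tag{16}$$

*The main term.* Let $\mathcal B=\{\sum_{-m<i\le0}X_i^2\le\sqrt L\}$. Then $P(\mathcal B)\to1$, and $\mathcal B$ is independent of $e$. Thus $E[(a*e)_0^2;\mathcal B^c]=o(pL)$.

On $\mathcal B\cap\{\chi>0\}$, the triangle inequality gives $|IW|_{m,0}\le\sqrt{2L}+O(L^{1/4})$. This event is therefore contained in $\mathcal A$ for a suitable $\eta$. Combining this with (15), (16) and $\|(a*e)_0\|^2=O(pL)$ proves the bound.

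Finally, (9) shows that on $\mathcal A$, $(I_iW_i)^2\le2\gamma(0)L(1+\eta)<\tilde M^2$ throughout the window. ∎

In what follows, $a^G$ denotes $a$ restricted to lags $j<G$, and $r_G=\sum_{j\ge G}(|a_j|+|\phi_j|)$.

**Proof of Theorem 1b):** Use Lemma 2 and put $z=\sigma\sqrt{2L}$. Replacing $a$ by $a^G$ changes $\|(a*e)_01_{\mathcal A}\|$ by at most $Cr_Gz\sqrt p$.

The variable $(a^G*e)_0/z$ is bounded. It vanishes unless a copy starts at some $-k$ with $0\le k<G+\ell$. The probability that, in addition, another copy starts in $(-m-\ell,0]$ is $O(mp^2)=o(p)$.

Suppose that there is a single start, at $-k$. On $\mathcal A$, the window of $e/z$ equals the shifted $U$, up to the terms $\omega\xi_i/z$, which tend to zero. Also, $\mathcal A$ implies $|e/z|^2_{m_0,0}\le(1+\eta)/\sigma^2$ for each fixed $m_0\le m$. Let $p\to0$ and then $m_0\to\infty$. Bounded convergence and Lemma 1 give

$$\limsup\frac{E[(a^G*e)_0^2;\mathcal A]}{pz^2}\le\frac1{\bar\nu}\sum_{k\ge0}E[(a^G*U)_k^2;\,D_k(U)\le1].$$

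By Lemma 1, the entries $U_0,\dots,U_k$ are bounded on $\{D_k(U)\le1\}$. So the square root of the right-hand side is at most $c(U)^{1/2}+Cr_G$. Let $G\to\infty$. ∎

A general outlier process need not split into well separated patches of bounded length. The following lemma shows that this does not help it.

**Lemma 3** *Let $e$ be stationary with $|e_i|\le M_0$ and $P(e_i\ne0)\le p$. Then, as $m\to\infty$,*

$$E[(a*e)_0^2;\,|e|_{m,0}\le1]\le p\{\sigma^2\kappa_\infty+o(1)\},$$

*uniformly in $e$ and $p$. If $e_i\ne0$ only at the successes of iid trials with success probability at most $p$, and $mp\to0$, then $\kappa_\infty$ may be replaced by $\kappa_1$.*

**Proof:** Fix integers $\nu_0$ and $G$, and put $J=(\nu_0+1)G$ and $m'=m-J$. Replacing $a$ by $a^G$ changes the root of the left-hand side by at most $M_0r_G\sqrt p$. By stationarity, the resulting expectation equals $E\Sigma/m'$, where

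$$\Sigma=\sum_{i=1}^{m'}(a^G*e)_i^2\,1\{|e|_{m,i}\le1\}.$$

Let $\nu$ be the number of nonzero $e_i$ with $-J<i\le m'$, so that $E\nu\le pm$. Let $T$ be the last $i\in[1,m']$ with $|e|_{m,i}\le1$. If there is none, then $\Sigma=0$.

Let $w$ be the restriction of $e$ to $(-J,T]$. Then $\Sigma\le\sum_{i=1}^T(a^G*w)_i^2$. Since $(-J,T]\subset(T-m,T]$, (9) gives

$$|\langle v,w\rangle|\le\|\langle v,X\rangle\|\quad\text{for all }v\text{ supported in }(-J,T].\tag{17}$$

*Many outliers.* Taking $v=w$ in (17) gives $\|w\|_2^2\le\rho(\nu)$. Hence $\Sigma\le\|a\|_1^2\rho(\nu)$ always holds. In particular,

$$\Sigma\le\nu\,\|a\|_1^2\sup_{j>\nu_0}\rho(j)/j\qquad\text{if }\nu>\nu_0.\tag{18}$$

*Few outliers.* Let $\nu\le\nu_0$. Divide $(-J,0]$ into $\nu_0+1$ intervals of length $G$. On at least one of them $e$ vanishes. Call it the gap, and let $u$ be the part of $w$ to the right of the gap. Then $a^G*w=a^G*u$ on $[1,T]$, so that

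$$\Sigma^{1/2}\le F_T(u)^{1/2}+r_GM_0\sqrt\nu\le\sqrt\nu\,\{\kappa_\infty^{1/2}D_T(u)^{1/2}+r_GM_0\}.\tag{19}$$

To bound $D_T(u)$, take $v^\circ$ from (10), and let $v$ be obtained from it by deleting the entries to the left of the gap. The sequence $\phi*u$ vanishes up to the right end of the gap. Hence the deleted entries involve only $\phi_j$ with $j>G$, and

$$\|v-v^\circ\|_1\le r_G\|\phi\|_1\nu_0M_0.$$

Moreover $\langle v,w\rangle=\langle v^\circ,u\rangle=D_T(u)$. Now (17) yields

$$D_T(u)\le\sigma D_T(u)^{1/2}+\gamma(0)^{1/2}r_G\|\phi\|_1\nu_0M_0.$$

So $D_T(u)^{1/2}\le\sigma+C(r_G\nu_0M_0)^{1/2}$. Insert this in (19), combine with (18), and take expectations. The first claim follows on letting $m\to\infty$, then $G\to\infty$, and then $\nu_0\to\infty$.

For the second claim, (19) holds with $\kappa_1$ when $\nu=1$. The event $\nu\ge2$ contributes at most $CE[\nu;\nu\ge2]/m'\le Cm^2p^2/m'=o(p)$. ∎

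**Proof of Theorem 2b):** Apply Lemma 3 to $e/\{2L(1+\eta)\}^{1/2}$, with $e$ as in Lemma 2. This sequence is bounded by a constant that does not depend on $p$. On $\mathcal A$, its norm $|\cdot|_{m,0}$ is at most one. ∎

**Proof of Theorem 3:** Put $N=\lceil n^{2s/(2s+1-2d)}\rceil$. Then $N=o(n)$ and $N^{-d}(N/n)^s\asymp N^{-1/2}$. Write $g_i=g(t_i)$.

*Upper bound.* Let $K_1,\dots,K_N$ be the weights of local polynomial extrapolation of degree $\lceil s\rceil-1$ with the rectangular kernel. Thus $|K_j|\le C/N$, and $\sum K_jP(j)=P(0)$ for all polynomials $P$ of that degree. Let $\bar K=(1,-K_1,\dots,-K_N)$, let $\phi^n$ be $\phi$ restricted to lags $j\le n/2$, and put $\phi'=\phi^n*\bar K$. Define

$$\hat y=-\sum_{j\ge1}\phi'_j\,[y_{n+1-j}]_{M'},\qquad M'=C_0+2\{\gamma(0)L\}^{1/2}.$$

One has $\|[y_i]_{M'}-g_i-X_i\|^2=O(pL)$, whatever the dependence between $I$ and $X$. Also $\|\phi'\|_1\le C$. It is therefore enough to treat the same linear forecast applied to $g_i+X_i$. For this forecast,

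$$y^\circ-\hat y=-(K*Z)_{n+1}-(\bar K*(\phi-\phi^n)*X)_{n+1}+(\phi^n*B)_{n+1},\qquad B=\bar K*g.$$

The first term has variance $O(1/N)$.

For the second term, split $\phi-\phi^n$ into dyadic blocks of lags. By (7), $\rho(\nu)=O(\nu^{2d})$. So a block of lags of order $j$ contributes a standard deviation $O(j^{-1/2})$, and the second term has variance $O(1/n)$.

For the third term, Taylor's formula gives $|B_i|\le C(N/n)^s$. Applied to the increments of $g$, it gives $|B_i-B_{i-1}|\le C(N/n)^s/N$. Since $\sum_j\phi^n_j=O(n^{-d})$,

$$|(\phi^n*B)_{n+1}|\le C(N/n)^s\Big\{n^{-d}+\sum_{j\ge1}j^{-1-d}\min(j/N,1)\Big\}=O(N^{-1/2}).$$

*Lower bound.* By (7), $\kappa_1>0$. So Theorem 2a) gives the term $pL$.

For the other term, take $I\equiv0$ and reveal the infinite past. Compare the zero trend with
$$g_i=c_1n^{-s}(i-n-1+N)_+^s,$$
which comes from a function in $\mathcal G$ if $c_1$ is small. Put $\delta=c_1(N/n)^s$.

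As $\sum\phi_j=0$, the bound used above gives $|(\phi*g)_i|\le C\delta N^{-d}$ for $i\le n$. At most $N$ of these values are nonzero. The Kullback–Leibler divergence between the two models is $\sum_{i\le n}(\phi*g)_i^2/(2\sigma^2)$, which is therefore bounded.

As functions of the data, the two ideal forecasts differ by the constant

$$(\phi*g)_{n+1}=-\delta\sum_{j\ge1}\phi_j\{1-(1-j/N)_+^s\}\sim c_\phi\delta N^{-d}\int_0^\infty\frac{1-(1-x)_+^s}{x^{1+d}}\,dx.$$

This is of order $N^{-1/2}$. Le Cam's two-point bound now gives a risk of at least $c/N$. ∎

**Proof of Proposition 1:** Here $\sum\phi_jz^j=(1-z)^d$ and $\sum\phi_j^2=\Gamma(1+2d)/\Gamma^2(1+d)$.

For $h=1$, the $T$th ratio in (6) is a weighted average of the numbers
$$(\phi_{j+1}/\phi_j)^2=\{(j-d)/(j+1)\}^2,\qquad 0\le j\le T.$$
These numbers increase for $j\ge1$. Once the averages stop decreasing, they therefore keep increasing. The supremum is thus the larger of the value at $T=0$ and the limit as $T\to\infty$. This gives the first formula.

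For general $h$, (3) says that
$$z^h\sum_j a_jz^j=1-(1-z)^d\sum_{i<h}\theta_iz^i.$$
Differentiate, and use $(i+1)\theta_{i+1}=(i+d)\theta_i$. The derivative of the right-hand side is $h\theta_hz^{h-1}(1-z)^{d-1}$. Hence

$$a_j=\frac{h\theta_h}{h+j}\,\frac{\Gamma(j+1-d)}{\Gamma(1-d)\,j!}.$$

In particular $\|a\|_1=1$. Since $\theta_h\sim h^{d-1}/\Gamma(d)$,

$$\|a\|_2^2\sim\frac{\sin^2(\pi d)}{\pi^2h}\int_0^\infty\frac{x^{-2d}}{(1+x)^2}\,dx=\frac{d\tan(\pi d)}{\pi h}.$$

For each fixed $T$, $\sum_{j\le T}a_j^2=O(h^{2d-2})=o(1/h)$. Thus $\kappa_1\sim\|a\|_2^2/\|\phi\|_2^2$.

For $\kappa_\infty$, let $\nu=\nu(u)$. Young's inequality and Lemma 1 give

$$F_T(u)\le\min(\|a\|_1^2,\ \nu\|a\|_2^2)\sum_{i\le T}u_i^2\le C\min(1,\nu/h)\,\nu^{2d}D_T(u).$$

So $\kappa_\infty\le Ch^{2d-1}$.

Conversely, take $u_i=\theta_0+\dots+\theta_i$ for $0\le i<h$, and $u_i=0$ otherwise. For $0\le i<h$ one has $(\phi*u)_i=1$ and
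$$(a*u)_i=\theta_h+\dots+\theta_{h+i}\ge c(i+1)h^{d-1}.$$
Then $\nu(u)=D_{h-1}(u)=h$ and $F_{h-1}(u)\ge ch^{2d+1}$. Hence $\kappa_\infty\ge ch^{2d-1}$. ∎

## 7 References

Beran, J., Feng, Y., Ghosh, S. and Sibbertsen, P. (2002). On robust local polynomial estimation with long-memory errors. *International Journal of Forecasting* **18**, 227–241.

Beran, J. and Ocker, D. (1999). SEMIFAR forecasts, with applications to foreign exchange rates. *Journal of Statistical Planning and Inference* **80**, 137–153.

Bickel, P.J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press, New York.

Birmiwal, K. and Shen, J. (1993). Optimal robust filtering. *Statistics and Decisions* **11**, 101–119.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* **35**, 2313–2351.

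Chen, S., Koehler, F., Moitra, A. and Yau, M. (2022). Kalman filtering with adversarial corruptions. *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Donoho, D.L. and Johnstone, I.M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* **99**, 277–303.

Feng, Y. and Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *Journal of Time Series Analysis* **34**, 30–39.

Gnanadesikan, R. and Kettenring, J.R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. *Biometrics* **28**, 81–124.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications* **36**, 339–351.

Hosking, J.R.M. (1981). Fractional differencing. *Biometrika* **68**, 165–176.

Kassam, S.A. and Poor, H.V. (1985). Robust techniques for signal processing: a survey. *Proceedings of the IEEE* **73**, 433–481.

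Ledolter, J. (1989). The effect of additive outliers on the forecasts from ARIMA models. *International Journal of Forecasting* **5**, 231–240.

Lévy-Leduc, C., Boistard, H., Moulines, E., Taqqu, M.S. and Reisen, V.A. (2011). Robust estimation of the scale and of the autocovariance function of Gaussian short- and long-range dependent processes. *Journal of Time Series Analysis* **32**, 135–156.

Ma, Y. and Genton, M.G. (2000). Highly robust estimation of the autocovariance function. *Journal of Time Series Analysis* **21**, 663–684.

Martin, R.D. and Yohai, V.J. (1986). Influence functionals for time series. *Annals of Statistics* **14**, 781–818.

Masreliez, C.J. and Martin, R.D. (1977). Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Transactions on Automatic Control* **22**, 361–371.

Mehra, R.K. and Peschon, J. (1971). An innovations approach to fault detection and diagnosis in dynamic systems. *Automatica* **7**, 637–640.

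Ruckdeschel, P. (2010). Optimally robust Kalman filtering. Preprint.

Schick, I.C. and Mitter, S.K. (1994). Robust recursive estimation in the presence of heavy-tailed observation noise. *Annals of Statistics* **22**, 1045–1080.
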